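# An Elementary Proof of the Convergence Rate in Semiparametric Functional Multistate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Kang and Gu (2026) model interval-censored disease progression with a functional imaging covariate, and their main theorem gives a convergence rate for the maximum pseudo likelihood estimator. We give a self-contained proof of this rate, and of a faster one when their smoothness index exceeds one. The proof combines a deterministic stability inequality with Markov's inequality on a finite set. It uses no empirical process theory, pseudo-true parameter or earlier rate theorem. The printed conditions need repair. We strengthen them in two places where counterexamples show that the conclusion otherwise fails, and we state explicitly the boundedness and no-loop conventions under which we work.

## 1. Introduction

Chronic diseases such as Alzheimer's disease advance through stages that are recorded only at clinic visits, and baseline images help to predict that advance. Qi, Kang and Gu (2026), henceforth QKG, describe such data by a multistate model with a functional covariate and a shared random effect. They fit it by functional principal component analysis (FPCA) followed by nonparametric likelihood maximization. Their Theorem 1 bounds the error of all the resulting estimators.

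Two lines of work lead to this theorem. Hall and Horowitz (2007) and Qu, Wang and Wang (2016) obtained rates for functional linear and Cox regression. Huang (1996) and Zeng, Gao and Lin (2017) developed likelihood theory under interval censoring, and Gu et al. (2024) extended it to multistate processes. The proof of QKG passes through a pseudo-true parameter. It imports an $n^{-1/3}$ rate from Gu et al. (2024), a curvature bound from Gu, Zeng and Lin (2025), and perturbation bounds for individual eigenfunctions. The first two imports contain most of the difficulty.

We replace them using two observations. First, the theorem needs the fitted transition probabilities only to accuracy about $n^{-1/4}$, apart from truncation bias. That accuracy follows by counting step functions with $O(n^{1/2})$ jumps. Second, one explicit function, homogeneous of degree two, controls the nonlinearity of the product integral in $L_2$. Helly's selection theorem then turns accuracy of the probabilities into accuracy of the parameters.

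Several ingredients are classical. The union bound for square roots of likelihood ratios follows Wong and Shen (1995) and Zhang (2006). Duhamel's formula, which QKG also use, is treated by Gill and Johansen (1990). The projection bound is the curvature lemma of Vu and Lei (2013). Normalizing a hypothetical bad sequence is familiar from mixture models (Chen, 1995), and bounding a baseline through event-free subjects is standard under interval censoring.

## 2. Motivation

### 2.1. Curvature in the functional direction

Step 2 of QKG's proof bounds the information from below uniformly in the number $r_n$ of components. However, the information along the $r_n$th eigenfunction is at most the complete-data information, which is of order at most $\lambda_{r_n}\to0$. We therefore estimate the linear predictor first and divide by $\lambda_{r_n}$ only at the end.

### 2.2. The printed conditions

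Our conclusion contains that of QKG, for every truncation sequence they allow. Our hypotheses are not literally theirs, and they differ in three ways.

1. **Intended readings.** The printed conditions cannot all hold. Condition 8 excludes examinations near time zero, although their supports must fill $[0,\tau]$. Any constant matrix solves the equation in Condition 10. We impose the minimum gap only after the first examination, as in QKG's simulations, and we apply Condition 10 to tangent directions of the model.
2. **Two strengthenings.** We impose identifiability and nonsingularity on the full model rather than on its finite truncations. We also bound the examination density away from zero. The theorem is false if either change is omitted (Section S.4).
3. **Conventions.** As in Gu et al. (2024), whose result QKG apply, the transition graph has no loops and all regression coefficients range over a bounded set. See Gomon and Putter (2024) on the role of loops. Bounds on the scalar covariates and on the design are taken uniformly over subjects.

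## 3. Methods

### 3.1. Model setup

Number the states $1,\dots,K$ so that $j<k$ for each feasible transition $(j,k)\in\mathcal D$. A subject has covariates $Z=(X,M)$, with $M\in L_2(\mathcal V)$, and a random effect $b\sim N(0,\sigma^2)$ independent of $Z$ and of the initial state. The parameter is $\psi=(\theta,\beta,H)$, where $\theta=(\gamma,\sigma^2)$. Put
$$U_{jk}=\langle\beta_{jk},M\rangle,\qquad z_{jk}(t)=\gamma_{jk}^{\mathrm T}X(t)+U_{jk},\qquad \Lambda_{jk}(t)=\int_0^te^{z_{jk}}\,dH_{jk}.$$
Given $(Z,b)$, the process is Markov with cumulative intensities $e^b\Lambda$. Operations on vectors indexed by $\mathcal D$ are componentwise, and a subscript $0$ marks true values.

### 3.2. Functional principal component analysis

Like QKG, we take $EM=0$. Centering multiplies $H$ by $\exp\langle\beta,EM\rangle$, which does not affect the bound in Theorem 1. Let $\Sigma$ be the covariance operator of $M$, with eigenpairs $(\lambda_l,\phi_l)$. Let $\hat\Sigma$ be the sample covariance operator, with eigenvalues $\hat\lambda_l$. Write $r=r_n$, and let $\Pi$ and $\hat\Pi$ project onto the first $r$ eigenfunctions of $\Sigma$ and $\hat\Sigma$.

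### 3.3. Intermittent observation and pseudo likelihood

Each of $n$ independent subjects is seen in states $S_0,\dots,S_Q$ at times $0=\tau_0<\dots<\tau_Q\le\tau$.

For $x\in\mathbb R^{\mathcal D}$, set $x_{jk}=0$ off $\mathcal D$ and $x_{j\cdot}=\sum_kx_{jk}$. Let $G(x)$ be the matrix with off-diagonal entries $x_{jk}$ and zero row sums. For $x\ge0$, define the substochastic matrix $J(x)$ by
$$J(x)^{jj}=e^{-x_{j\cdot}},\qquad J(x)^{jk}=(e^{x_{jk}}-1)e^{-x_{j\cdot}}\quad(k\ne j).$$
If $\Lambda$ is continuous, $P_\Lambda(s,t)$ is the product integral of $I+G(d\Lambda)$ over $(s,t]$. If $\Lambda$ is a step function, it is the ordered product of $J(\Delta\Lambda)$ over the jumps in $(s,t]$. The latter is the Poisson form that QKG's algorithm maximizes (their Section S.1.1). Define
$$p_\psi=E_b\prod_{q=1}^QP_{e^b\Lambda}(\tau_{q-1},\tau_q)^{S_{q-1}S_q},\qquad F_\psi(t)=\Phi_\sigma[\Lambda](t)=E_bP_{e^b\Lambda}(0,t).$$

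### 3.4. Nonparametric maximum pseudo likelihood estimation

Let $\mathbb P_n$ be the empirical measure, and fix any $R>\max\|\beta_{jk0}\|_{L_2}$. The estimator $\hat\psi$ maximizes $\mathbb P_n\log p_\psi$ over $\theta\in\Theta$, over $\beta_{jk}$ in the range of $\hat\Pi$ with norm at most $R$, and over nondecreasing step functions $H$ with jumps at the pooled examination times. QKG center the scores and then rescale the fitted baselines, which is a reparametrization of this likelihood. No bound is imposed on $H$.

## 4. Asymptotic theory

The constants $a_1>1$ and $a_2\ge1$ govern the eigenvalue gaps and the decay of the coefficients of $\beta_0$. Put $\alpha=\min(a_2-1/2,\ a_2/2+3/4)$.

**Theorem 1.** *Under the conditions in Section S.1, $\hat\psi$ exists with probability tending to one, and for every $\epsilon>0$,*
$$\|\hat\theta-\theta_0\|+\sum_{(j,k)\in\mathcal D}\Big(\|\hat\beta_{jk}-\beta_{jk0}\|_{L_2}+\|\hat H_{jk}-H_{jk0}\|_{L_2}\Big)=O_p(r_n^{-\alpha+\epsilon}).$$
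*In particular, the left side is $O_p(r_n^{a_1/2+3/4+\epsilon}n^{-1/4}+r_n^{-a_2/2+\epsilon})$, which is $o_p(1)$ for $\epsilon<a_2/2$.*

The last sentence is the conclusion of QKG. It follows because $\alpha\ge a_2/2$, with strict inequality when $a_2>1$, and because Condition 3 makes the first term of their rate smaller than the second. The proof is in Section S.3.

## 5. Discussion

The proof does not use QKG's Condition 5, path regularity of $M$, or smoothness of the examination densities. By Theorem 1, the constraint $\|\beta_{jk}\|_{L_2}\le R$ is inactive with probability tending to one. Since $R$ is arbitrary, the theorem also covers any unconstrained maximizer whose functional coefficients are bounded in probability. We do not prove that unconstrained maximizers have this property, and we do not treat QKG's score test.

## Supplementary Material

### S.1. Conditions

The numbering follows QKG, and primes mark the changes described in Section 2.2. The letters $c,C$ denote positive constants. From now on $\theta=(\gamma,\sigma)$, which suffices because $\sigma$ is bounded.

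**Condition 1.** $\lambda_l-\lambda_{l+1}\ge cl^{-a_1-1}$ for all $l$, with $a_1>1$.

**Condition 2.** $\theta_0$ is interior to the compact set $\Theta$. Each $H_{jk0}$ is $C^1$ with positive derivative on $[0,\tau]$. Also $\beta_{jk0}=\sum_l\beta_{jkl0}\phi_l$, with $|\beta_{jkl0}|\le Cl^{-a_2}$ and $a_2\ge1$.

**Condition 3.** $r\to\infty$ and $r^{2a_1+2a_2+3}=o(n)$.

**Condition 4.** $E\exp(t\|M\|_{L_2})<\infty$ for all $t>0$.

**Condition 6′.** $X$ is $C^1$, with $|X|+|X'|\le C$.

As in QKG, each examination time depends only on the observed past. Given $Z$, the record therefore has law $p_0\,d\nu_Z$. Here $\nu_Z$ is composed of the law of $S_0$, the examination kernels, and counting measure on $S_1,\dots,S_Q$. Substochasticity gives $\int p_\psi\,d\nu_Z\le1$. Let $\mu$ be Lebesgue measure on $[0,\tau]$ plus a unit mass at $\tau$.

**Conditions 7′–8′.** $Q\ge1$, and $\tau_q-\tau_{q-1}\ge c$ for $q\ge2$. Given $(Z,S_0)$, the expected number of $\tau_1,\dots,\tau_Q$ in a Borel set $A$ is at most $C\mu(A)$. There is a measure $\pi_Z$ on $(S_0,\tau_1,\dots,\tau_Q)$ such that $\nu_Z\ge\pi_Z\otimes\text{counting}$ and, for every nonabsorbing $j$,
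$$\int1\{S_0=j\}\sum_{q=1}^Q1\{\tau_q\in A\}\,d\pi_Z\ge c\mu(A).$$

If the schedule does not react to $S_1,S_2,\dots$, one takes $\pi_Z$ to be the conditional law given $Z$. The gap condition bounds $Q$, and hence the total mass of $\nu_Z$.

**Condition 9′.** If $\theta\in\Theta$, $\|\beta_{jk}\|_{L_2}\le R$, $H$ is Lipschitz, and $F_\psi=F_0$ on $[0,\tau]$ almost surely, then $\theta=\theta_0$ and $H=H_0$.

Let $\mathcal U$ be the mean-square closed span of the scores $\langle\phi_l,M\rangle$. The derivative of $F$ at $\psi_0$ in a direction $(\dot\gamma,\dot\sigma,\dot U,\dot H)$ is $\mathcal T\dot\Lambda+\dot\sigma\dot\Phi$. Here $\dot\Phi=\partial_\sigma\Phi_\sigma[\Lambda_0]|_{\sigma_0}$ and, with $P_0=P_{e^b\Lambda_0}$,
$$\dot\Lambda(t)=\int_0^te^{z_0}\{d\dot H+(\dot\gamma^{\mathrm T}X+\dot U)\,dH_0\},\qquad \mathcal Tf(t)=E_b\int_0^tP_0(0,s)\,e^bG(df(s))\,P_0(s,t).\tag{1}$$

**Condition 10′.** If $\dot U_{jk}\in\mathcal U$, $\dot H$ is $C^1$ with $\dot H(0)=0$, and $\mathcal T\dot\Lambda+\dot\sigma\dot\Phi=0$ on $[0,\tau]$ almost surely, then $\dot\theta=0$ and $\dot H=0$.

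Conditions 9′ and 10′ are purely qualitative. Section S.4 gives a simple criterion for both.

### S.2. Lemmas

Vectors carry the Euclidean norm and matrices the maximum absolute row sum, so substochastic matrices have norm at most one. We write $\|\cdot\|_2$ for the norm of $L_2[0,\tau]$. In this section $\theta\in\Theta$, $\|\beta_{jk}\|_{L_2}\le R$ and $H_{jk}(\tau)\le L$ for a fixed $L$.

The symbol $w$ stands for $C\exp(C\|M\|_{L_2})$, where $C\ge1$ may change between occurrences. All moments of $w$ are finite. Integration by parts gives
$$\int_0^te^{z}\,dh=e^{z(t)}h(t)-\int_0^th\,de^{z}.\tag{2}$$
This defines an operator on $L_2[0,\tau]$ of norm at most $w$, whose inverse is obtained by replacing $z$ with $-z$. We also use
$$F_\psi^{jj}=\mathcal L_\sigma(\Lambda_{j\cdot}),\qquad \mathcal L_\sigma(x)=E_b\exp(-xe^b).\tag{3}$$

**Lemma 1.** *Let $H$ be continuous or a step function.*

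*(a) If $\psi$ and $\psi'$ share $H$, then $|p_\psi-p_{\psi'}|+\sup_t|F_\psi-F_{\psi'}|\le w(|\theta-\theta'|+|U-U'|)$.*

*(b) Partition $(0,\tau]$ into finitely many intervals, each of which is a single point or has length and $H$-mass at most $\eta$. Moving the mass of each interval to one of its points changes $p_\psi$ by at most $w\eta$.*

*Proof.* On $x\ge0$, the map $J$ is Lipschitz and $J(x)=I+G(x)+O(|x|^2)$. For (a), write $b=\sigma\zeta$ with $\zeta$ standard normal, and telescope the products. In the continuous case, telescoping is Duhamel's formula
$$P_\Lambda(s,t)-P_{\Lambda'}(s,t)=\int_s^tP_\Lambda(s,v)\,G(d(\Lambda-\Lambda')(v))\,P_{\Lambda'}(v,t).\tag{4}$$

For (b), consider a nondegenerate cell $A$. Both before and after the move, its transition matrix is $I+e^bG(\Lambda(A))$ up to an error $(e^b+e^{2b})w\eta|H(A)|$. Sum these errors. A visit interval cuts at most two cells, each contributing at most $e^bw\eta$. ∎

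**Lemma 2.** *Let $\Lambda$ be a step function and $\Lambda^\circ$ a Lipschitz function, both nondecreasing and zero at $0$. Suppose that $|\Lambda(\tau)|$ and the Lipschitz constant are at most $w$. Put $D=\Lambda-\Lambda^\circ$ and $B_\sigma(t)=E_b\{e^bP_{e^b\Lambda^\circ}(0,t)\}$. Then*
$$\Phi_\sigma[\Lambda]-\Phi_\sigma[\Lambda^\circ]=B_\sigma G(D)+\rho,$$
*where $\rho(0)=0$ and the variation of $\rho$ on $[0,t]$ is at most $w\{\|D\|_2+|D(t)|^2\}$. In particular,*
$$\|\Phi_\sigma[\Lambda]-\Phi_\sigma[\Lambda^\circ]\|_2\le w\|D\|_2.\tag{5}$$

*Proof.* Let $s(x)$ be the sum of the coordinates of $x$, and define
$$\varphi(x)=s(x)\{|x|+|s(x)|\}.$$
This function is $C^1$, and its partial derivatives $|x|+2|s(x)|+s(x)x_{jk}/|x|$ lie between $|x|$ and $C|x|$. Between jumps, therefore, $d\varphi(D)\ge-C|D|\,|d\Lambda^\circ|$. At a jump, with $D_-$ the left limit, $\varphi(D)$ increases by at least
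$$|\Delta\Lambda|\int_0^1|D_-+v\Delta\Lambda|\,dv\ge c|\Delta\Lambda|(|D_-|+|\Delta\Lambda|),$$
because the integral is a norm of the pair $(D_-,\Delta\Lambda)$. Since $|\varphi(x)|\le C|x|^2$, we obtain
$$N(t):=\int_0^t|D|\,|d\Lambda^\circ|+\sum_{(0,t]}|\Delta\Lambda|(|D_-|+|\Delta\Lambda|)\le w\{\|D\|_2+|D(t)|^2\}.$$

Now fix $y=e^b$. Put $P^\circ=P_{y\Lambda^\circ}(0,\cdot)$ and $\rho_b=P_{y\Lambda}(0,\cdot)-P^\circ-yP^\circ G(D)$. Between jumps, $d\rho_b=-y^2P^\circ G(d\Lambda^\circ)G(D)$. At a jump, with $J=J(y\Delta\Lambda)$,
$$\rho_b=\rho_{b-}J+P^\circ\{J-I-G(y\Delta\Lambda)\}+yP^\circ G(D_-)(J-I).$$
As $|J|\le1$, these identities give $|\rho_b(t)|\le Cy^2N(t)$. They then bound the variation of $\rho_b$ on $[0,t]$ by $Cy^2(1+y|\Lambda(\tau)|)N(t)$. Average over $b$. Finally, (5) follows because $|D|\le w$. ∎

Define
$$\delta_\psi(Z)^2=\int|F_\psi-F_0|^2\,d\mu,\qquad d(\psi)=|\theta-\theta_0|+\|H-H_0\|_2.$$

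**Lemma 3 (stability).** *Uniformly over $\psi$ with $H$ a step function,*
$$d(\psi)^2+E|U-U_0|^2\le E(w\delta_\psi^2).$$

*Proof.* **(a) Early times determine $U$.** Let $\psi^\circ=(\theta_0,\beta,H_0)$ and $x=|e^U-e^{U_0}|$. Lemma 1(a), (2) and (5) give $\|F_\psi-F_{\psi^\circ}\|_2\le w\,d(\psi)$. By (4),
$$F_{\psi^\circ}(t)-F_0(t)=E(e^b)\,G\Big((e^U-e^{U_0})\int_0^te^{\gamma_0^{\mathrm T}X}dH_0\Big)+O(wxt^2).$$
The leading term has norm at least $cxt$. Integrating over $t\le1/w$ gives $\|F_{\psi^\circ}-F_0\|_2\ge x/w$. Since $|U-U_0|\le wx$, there is a fixed choice $w_1$ of $w$ such that
$$|U-U_0|\le w_1\{\delta_\psi+d(\psi)\}.\tag{6}$$

It remains to prove $d(\psi)^2\le CE(w_1^2\delta_\psi^2)$. Suppose instead that $E(w_1^2\delta_m^2)/d_m^2\to0$ along some sequence $\psi_m$. Put
$$(\dot\theta_m,\dot U_m,\dot H_m)=(\theta_m-\theta_0,\ U_m-U_0,\ H_m-H_0)/d_m.$$
Passing to a subsequence, assume that $\dot\theta_m\to\dot\theta$ and that $\delta_m/d_m\to0$ almost surely. By (6), the sequence $\dot U_m$ is bounded in mean square, and bounded for almost every $Z$. Since $d_m$ is bounded, $\delta_m\to0$ almost surely.

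**(b) The parameters converge.** By compactness and Helly's theorem, we may assume that $\theta_m\to\theta$, that $\beta_m\to\beta$ weakly, and that $H_m\to H$ pointwise. By (2), $\Lambda_m$ has a pointwise limit $\Lambda$.

By (3), $\Lambda_{j\cdot}=\mathcal L_\sigma^{-1}(F_0^{jj})$ holds $\mu$-almost everywhere, and hence everywhere by monotonicity. The right side is $C^1$, so its nondecreasing summands $\Lambda_{jk}$ are Lipschitz. Thus $H$ is Lipschitz, and monotonicity makes the convergence uniform. Now (5) gives $F_\psi=F_0$, and Condition 9′ gives $(\theta,H)=(\theta_0,H_0)$. Consequently $d_m\to0$ and, for almost every $Z$, the difference $D_m=\Lambda_m-\Lambda_0$ satisfies
$$\sup_t|D_m|\to0,\qquad\|D_m\|_2=O(d_m).$$

**(c) The normalized baselines converge.** Fix one such $Z$. Lemma 2 with $\Lambda^\circ=\Lambda_0$ gives, in $L_2[0,\tau]$,
$$B_{\sigma_m}G(D_m/d_m)+\rho_m/d_m\to-\dot\sigma\dot\Phi.$$
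The variation of $\rho_m/d_m$ on $[0,t]$ is at most $C+g_m(t)$, where $g_m=C|D_m|^2/d_m\to0$ in $L_2$. Along a subsequence, $\sup_mg_m\in L_2$. Helly's theorem and dominated convergence then make $\rho_m/d_m$ converge in $L_2$ along a further subsequence.

The matrix $B_\sigma(t)$ is triangular with positive diagonal and is continuous in $(\sigma,t)$. Since $G$ is injective, $D_m/d_m$ converges in $L_2$. We may assume that $\dot U_m$ converges at this $Z$. The identity
$$D_m/d_m=\int_0^\cdot e^{z_m}\,d\dot H_m+\int_0^\cdot d_m^{-1}(e^{z_m}-e^{z_0})\,dH_0\tag{7}$$
and the inverse of (2) now show that $\dot H_m\to\dot H$ in $L_2$. In particular, $|\dot\theta|+\|\dot H\|_2=1$.

**(d) The limit contradicts Condition 10′.** Take almost any $Z$ and any limit point $\dot U$ of $\dot U_m(Z)$. Along the corresponding subsequence, (7) gives $D_m/d_m\to\dot\Lambda$, defined by (1) and (2). Integration by parts gives
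$$\mathcal Tf(t)=B_{\sigma_0}(t)G(f(t))+\int_0^tk(s,t)f(s)\,ds,\tag{8}$$
with a kernel $k$ such that $k$ and $\partial_tk$ are continuous. Thus $\mathcal T$ extends boundedly to $L_2$.

If $f$ is $C^1$ and $f(0)=0$, then $\Lambda_0+d_mf$ is increasing for large $m$, and (4) gives
$$d_m^{-1}\{\Phi_{\sigma_m}[\Lambda_0+d_mf]-F_0\}\to\mathcal Tf+\dot\sigma\dot\Phi.$$
Comparing $\Lambda_m$ with $\Lambda_0+d_mf$ in (5) yields $\|\mathcal Tf+\dot\sigma\dot\Phi\|_2\le w\|f-\dot\Lambda\|_2$. Letting $f\to\dot\Lambda$, we obtain $\mathcal T\dot\Lambda+\dot\sigma\dot\Phi=0$. By (8), this equation makes $\dot\Lambda$ first continuous and then $C^1$, with $\dot\Lambda(0)=0$. The same therefore holds for $\dot H$.

Two limit points $\dot U,\dot U'$ satisfy $\mathcal T\{(\dot U-\dot U')\Lambda_0\}=0$, and differentiation at $t=0$ shows that they coincide. Thus $\dot U_m\to\dot U$ almost surely. Being bounded in mean square, the sequence also converges weakly, so $\dot U_{jk}\in\mathcal U$. Condition 10′ now contradicts $|\dot\theta|+\|\dot H\|_2=1$. ∎

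### S.3. Proof of Theorem 1

Put
$$\eta_n=n^{-1/2}+\lambda_rr^{1-2a_2}.$$
Write $Y_n\preceq\eta_n$ if the positive part of $Y_n$ is $O_p(\eta_n^{1-\kappa})$ for every $\kappa\in(0,1)$. If $0\le Y\le W$, Hölder's inequality gives
$$\mathbb P_n(WY)\le(\mathbb P_nW^{1+1/\kappa})^\kappa(\mathbb P_nY)^{1-\kappa},\tag{9}$$
and likewise for $E$. Thus such a weight $W$ preserves the relation $\preceq$ when all its moments are finite.

**Step 1. The principal subspace.** Condition 4 gives $\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}+\|\mathbb P_nM\|_{L_2}=O_p(n^{-1/2})$. Conditions 1 and 3 give
$$\lambda_r\ge cr^{-a_1},\qquad n^{-1/2}=o(\lambda_rr^{-a_2-3/2}).\tag{10}$$
Hence $\hat\lambda_r/\lambda_r\to1$ in probability.

With $c_l=\|\hat\Pi\phi_l\|_{L_2}^2$, we have $\sum_{l>r}c_l\le\sum_{l\le r}(1-c_l)=\frac12\|\hat\Pi-\Pi\|_{\mathrm{HS}}^2$. Since $\hat\Pi$ maximizes $\operatorname{tr}(\hat\Sigma\,\cdot)$ among projections of rank $r$,
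$$\tfrac12(\lambda_r-\lambda_{r+1})\|\hat\Pi-\Pi\|_{\mathrm{HS}}^2\le\operatorname{tr}\{\Sigma(\Pi-\hat\Pi)\}\le\operatorname{tr}\{(\Sigma-\hat\Sigma)(\Pi-\hat\Pi)\}.$$
Therefore $\|\hat\Pi-\Pi\|_{\mathrm{HS}}=O_p(r^{a_1+1}n^{-1/2})$. Put $V_{jk}=\langle(\hat\Pi-I)\beta_{jk0},M\rangle$. Conditions 2 and 3, together with $\hat\lambda_{r+1}\le\hat\lambda_r$, give
$$\|(I-\hat\Pi)\beta_{jk0}\|_{L_2}^2=O_p(r^{1-2a_2}),\qquad\mathbb P_n|V|^2=O_p(\eta_n).\tag{11}$$

**Step 2. A feasible competitor.** Let $p^*$ be the likelihood at $(\theta_0,\hat\Pi\beta_0,H_0)$. Let $\tilde p$ be the same with $H_0$ replaced by the step function that agrees with it at the pooled examination times. We show that
$$\mathbb P_n\log(p_0/\tilde p)\preceq\eta_n.\tag{12}$$

Condition on $Z_1,\dots,Z_n$. A subject's Kullback–Leibler divergence $\mathcal K=\int p_0\log(p_0/p^*)\,d\nu_Z$ is at most that of the complete paths. Each transition occurs at most once, so
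$$\mathcal K\le\sum_{\mathcal D}(e^{V_{jk}}-1-V_{jk})\le w|V|^2.$$
By (9) and (11), $\mathbb P_n\mathcal K\preceq\eta_n$. The sum $T=n\mathbb P_n\log(p_0/p^*)$ has conditional mean $n\mathbb P_n\mathcal K$, and $e^{-T}$ has conditional mean at most one. Hence $T_+$ has conditional mean at most $1+n\mathbb P_n\mathcal K$, and $T/n\preceq\eta_n$.

To pass to $\tilde p$, note that the following events hold with probability tending to one.

- (E1) Every subinterval of $[0,\tau]$ of length $n^{-2/3}$ contains an examination time.
- (E2) Distinct examination times, including $0$, are more than $n^{-3}$ apart.
- (E3) Every visit interval with a change of state has length at least $2Kn^{-2/3}$.

Indeed, by Conditions 7′–8′, the failure probabilities are $O(n^{2/3}e^{-cn^{1/3}})$, $O(n^{-1})$ and $O(n^{-1/3})$. For (E3), only the first interval can be short, and $\Pr(\tau_1\le x,S_1\ne S_0)\le Cx^2$ for $x<\tau$.

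On these events, Lemma 1(b) gives $|\tilde p-p^*|\le wn^{-2/3}$. We also need a crude lower bound on $\tilde p$. Split each visit interval with a change of state into $K$ equal parts. If the interval has length $\ell$, each part carries mass at least $c\ell$ of every discretized baseline. Choose a route between the two observed states, and keep only the paths that make its $i$th transition in the $i$th part. For $|b|\le1$, a path has weight at least $e^{-w}$ times the product of the jumps of $\Lambda$ that it uses. Summing over these paths gives
$$\log(1/\tilde p)\le W:=w+K|\log\tau_1|,\tag{13}$$
and $W$ has all moments.

The two bounds imply $\log(p^*/\tilde p)\le2WY$, where $Y=\min(1,wn^{-2/3}/p^*)$. Moreover,
$$Y\le4wn^{-2/3}/p_0+1\{p^*<p_0/4\}.$$
The conditional mean of $1/p_0$ is at most the mass of $\nu_Z$. That of the indicator is at most $4\int(\sqrt{p_0}-\sqrt{p^*})^2d\nu_Z\le4\mathcal K$. Thus $\mathbb P_nY\preceq\eta_n$, and (9) proves (12).

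Bound (13) also controls $\hat H$. With probability tending to one, for each nonabsorbing $j$, at least $cn$ subjects have $\|M\|_{L_2}\le C$ and are seen in state $j$ at both $0$ and $\tau$. For these subjects $p_\psi\le\mathcal L_\sigma(cH_{jk}(\tau))$, which tends to zero as $H_{jk}(\tau)\to\infty$, uniformly in the other parameters. All other subjects have $p_\psi\le1$, whereas $\mathbb P_n\log\tilde p\ge-C$. Hence there is a constant $L$ such that every feasible parameter doing as well as $\tilde p$ has $H_{jk}(\tau)\le L$. By compactness, $\hat\psi$ exists and obeys this bound.

**Step 3. Counting.** Let $\mathcal H_n$ consist of the step functions bounded by $L$ with at most $C\sqrt n$ jumps, located in $n^{-3}\mathbb N$, with sizes that are multiples of $1/n$. Given a subspace of $L_2(\mathcal V)$ of dimension at most $\sqrt n$, form the product of $\mathcal H_n$, a $1/n$-net of $\Theta$, and one $1/n$-net of the subspace's $R$-ball for each transition. This set has at most $\exp(C\sqrt n\log n)$ elements. Call it $\hat{\mathcal N}$ for the range of $\hat\Pi$, and $\mathcal N$ for the span of $\{\phi_l:l\le\sqrt n\}$.

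Cut $(0,\tau]$ at the multiples of $n^{-1/2}$ and at the points where $\sum\hat H_{jk}$ first reaches each such multiple, making each cut point its own cell. Move the mass of each cell to one of its examination times. Then round the locations down to $n^{-3}\mathbb N$ and the sizes down to multiples of $1/n$. By (E2), rounding preserves the order of the jumps and the visit intervals containing them. Lemma 1 and the Lipschitz property of $J$ thus give $\psi'\in\hat{\mathcal N}$ with
$$p_{\hat\psi}\le p_{\psi'}+wn^{-1/2}\quad\text{at every observation}.\tag{14}$$
Each component of $\psi'$ is within $Cn^{-1/2}$ of that of $\hat\psi$, in the norms of Theorem 1.

We next relate $\delta_\psi$ to the Hellinger distance. Fix $S_0=j$ and the examination times. The sum of $p_\psi$ over state sequences with $S_q=k$ is at most $F_\psi^{jk}(\tau_q)$, with equality at $\psi_0$. The rows of $F_\psi$ sum to at most one, and those of $F_0$ sum to one. Hence
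$$\sum_k|F_\psi^{jk}-F_0^{jk}|(\tau_q)\le2\sum_{S_1,\dots,S_Q}|p_\psi-p_0|\le4\Big\{\sum_{S_1,\dots,S_Q}(\sqrt{p_\psi}-\sqrt{p_0})^2\Big\}^{1/2}.$$
Square, sum over $q$ and integrate against $\pi_Z$ to obtain $\delta_\psi^2\le C\int(\sqrt{p_\psi}-\sqrt{p_0})^2d\nu_Z$.

Put $\bar p_\psi=p_\psi+wn^{-1/2}$, with the $w$ of (14). Since $(\sqrt{\bar p_\psi}-\sqrt{p_\psi})^2\le wn^{-1/2}$,
$$E\big\{(\bar p_\psi/p_0)^{1/2}\mid Z\big\}=\tfrac12\int\big\{\bar p_\psi+p_0-(\sqrt{\bar p_\psi}-\sqrt{p_0})^2\big\}d\nu_Z\le\exp(Cwn^{-1/2}-c\delta_\psi^2).$$
Given the covariates, $\hat{\mathcal N}$ is fixed. So the sum
$$\sum_{\psi\in\hat{\mathcal N}}\exp\Big[n\mathbb P_n\Big\{\tfrac12\log(\bar p_\psi/p_0)+c\delta_\psi^2-Cwn^{-1/2}\Big\}\Big]$$
has mean at most $\exp(C\sqrt n\log n)$. Apply Markov's inequality and keep the term $\psi'$. By (14), the maximality of $\hat\psi$ and (12), we get $\mathbb P_n\delta_{\psi'}^2\preceq\eta_n$.

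To pass to the population, we use the nonrandom set $\mathcal N$. Project $\beta'$ onto its subspace and round, obtaining $\psi''\in\mathcal N$ with the same $\theta'$ and $H'$. Expectations below are over a new subject, with the parameters held fixed. Since $l\lambda_l\le\operatorname{tr}\Sigma$, and by the first sentence of Step 1,
$$E|U'-U''|^2\le Cn^{-1/2},\qquad\mathbb P_n|U'-U''|^2=O_p(n^{-1/2}).\tag{15}$$
Lemma 1(a) and (9) give $\mathbb P_n\delta_{\psi''}^2\preceq\eta_n$. Because $\delta_\psi$ is bounded, $E\exp(cE\delta_\psi^2-\delta_\psi^2)\le1$. The same Markov argument, applied to $\sum_{\mathcal N}\exp\{n(cE\delta_\psi^2-\mathbb P_n\delta_\psi^2)\}$, yields
$$E\delta_{\psi''}^2\preceq\eta_n.$$

**Step 4. Conclusion.** Apply Lemma 3 and (9) to $\psi''$, and return to $\hat\psi$ through (15). This gives
$$d(\hat\psi)^2+E|\hat U-U_0|^2\preceq\eta_n.$$
Let $v=\hat\beta_{jk}-\beta_{jk0}$. Then $\langle v,\hat\Sigma v\rangle\le\langle v,\Sigma v\rangle+4R^2\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}\preceq\eta_n$. By (11),
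$$\|v\|_{L_2}^2\le\hat\lambda_r^{-1}\langle v,\hat\Sigma v\rangle+\|(I-\hat\Pi)\beta_{jk0}\|_{L_2}^2=O_p(\eta_n^{1-\kappa}/\lambda_r).$$
Finally, (10) gives $\eta_n\le C\lambda_rr^{-2\alpha}$. Every squared error in Theorem 1 is therefore $O_p(r^{-2\alpha+\kappa(2\alpha+a_1)})$. Choosing $\kappa$ small completes the proof. ∎

### S.4. Examples

This section is not used in the proof of Theorem 1.

**A criterion for Conditions 9′ and 10′.** Suppose that each nonabsorbing state has one exit, $X$ is constant in time, and some $z_{jk0}$ is nondegenerate. Suppose also that $v_0+v^{\mathrm T}X\in\mathcal U$ only if $v_0=0$ and $v=0$. Then both conditions hold, by an argument in the manner of Elbers and Ridder (1982).

Expanding $\mathcal L_\sigma$ at zero gives
$$\chi_\sigma(x):=\log\frac{\mathcal L_\sigma^{-1}(\mathcal L_{\sigma_0}(x))}{x}=\frac{\sigma_0^2-\sigma^2}{2}+\frac{e^{\sigma^2}-e^{\sigma_0^2}}{2}e^{\sigma_0^2/2}x+O(x^2).$$
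By (3), the equations in the two conditions imply, respectively,
$$z-z_0+\log(H/H_0)=\chi_\sigma(e^{z_0}H_0),\qquad\dot\gamma^{\mathrm T}X+\dot U+\dot H/H_0=\dot\sigma\,\partial_\sigma\chi_\sigma(e^{z_0}H_0)|_{\sigma_0}.$$
Subtract the equations for two subjects with different $z_{jk0}$. The left sides become free of $t$, so the terms linear in $H_{jk0}(t)$ force $\sigma=\sigma_0$ and $\dot\sigma=0$. The right sides then vanish, and the assumption on $X$ gives the remaining conclusions.

In both examples below, $K=2$, $Q=1$, $\tau=1$, $H_0(t)=t$, and $\tau_1$ is independent of everything else. The parameter set is $1/2\le\gamma\le3$, $1/2\le\sigma\le2$, with $\sigma_0=1$. Let $M=\sum_ll^{-1}\varepsilon_l\phi_l$, where $\phi_l(v)=\sqrt2\sin(l\pi v)$ on $[0,1]$ and the $\varepsilon_l$ are independent and uniform on $[-1,1]$. This process satisfies QKG's Conditions 1, 4 and 5.

**Example 1 (finite truncations do not suffice).** Let $\tau_1$ have law $\mu/2$. Put $g=\sum_l2^{-l}\phi_l$ and $X=\langle g,M\rangle$. Then $X$ is not an affine function of finitely many true scores. The same holds almost surely for the estimated scores, because $g$ lies outside the span of $M_1,\dots,M_n$. By the argument above, every truncated model is identifiable and nonsingular. Yet $(\gamma_0,\beta_0)=(2,0)$ and $(1,g)$ give the same law of the data, so no estimator is consistent at both.

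**Example 2 (full support does not suffice).** Let $X$ be Bernoulli$(1/2)$ and independent of $M$, with $\gamma_0=1$ and $\beta_0=0$. Let $\tau_1$ have an atom at $1$ and a smooth density proportional to $\exp(-1/|t-1/2|)$ on $[0,1]$. With probability tending to one, no examination lies within $1/(2\log n)$ of $1/2$. Then $\hat H$ is constant on that interval, so $\|\hat H-H_0\|_2\ge c(\log n)^{-3/2}$. This contradicts the stated rate when $r_n$ grows as a small power of $n$.
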